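# Long-term cost of randomizing in the region of no superiority

Claude

*Autonomous unpublished manuscript*

## Abstract

When a trial suggests that treatment should be personalized, it is natural to go on randomizing only the patients for whom neither treatment is significantly superior. Balazard et al. (2019) proposed this as a way to improve long-term outcomes. We determine how far the proposal is from optimal.

The treatment effect is assumed linear, with a marker whose density is positive and continuous at the decision boundary. The prognosis is unknown and may drift over time. Outcomes are observed without delay, and the covariate distribution and a bound on the residual second moment are known. In this model, the local minimax regret over $N$ patients, among all adaptive designs, is asymptotic to a constant times $N^{1/3}$, and we identify the constant.

Randomizing 1:1 within $z$ standard errors of a recursively estimated boundary achieves this order. With one covariate, its worst-case regret exceeds the optimum by the factor $\frac43(1+z^2)(\pi z)^{-2/3}$, which is 1.65 at the one-sided 5% level. With $d$ covariates, there is a further factor between $1$ and $d^{2/3}$, and both bounds are sharp. In every dimension, the best fixed threshold is $z=1/\sqrt2$.

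**Keywords:** Personalized medicine; Adaptive design; Minimax regret; Region of no superiority.

## 1 Introduction

A randomized trial rarely settles the choice of treatment for every patient. Shuster and van Eys (1983) expressed this by dividing the covariate space into two regions of superiority, one for each treatment, and a region where the difference is not significant. Balazard et al. (2019) related this partition to the population gain of an estimated strategy. They closed by suggesting that later trials should concentrate on the third region, so as to approach the optimal strategy and improve long-term outcomes. They did not analyze this suggestion.

Its natural measure is the regret, that is, the total loss of outcome over $N$ successive patients relative to the optimal strategy. If the mean outcome under each treatment is exactly linear and stable over time, the minimax regret has order $\log N$ under regularity conditions (Goldenshluger and Zeevi, 2013). This rate relies on extrapolating from patients who were not randomized. Trialists avoid doing so, because prognosis is hard to model and changes with time (Altman and Royston, 1988). Greenewald et al. (2017) and Krishnamurthy et al. (2018) therefore model only the treatment effect. For arbitrary covariates, they obtain regret bounds of order $\sqrt N$ up to logarithms.

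The exponent $1/3$ is known in two neighboring problems. It is the minimax exponent for bandits with Lipschitz responses, one covariate and a margin exponent of one (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). It also appears, with logarithmic factors, in upper bounds for classifiers that request labels only in their region of uncertainty (Dekel et al., 2012). Such results do not determine constants, so they cannot say which significance level should be used or what is lost by using another.

Other work on trial design has different objectives. Minsker et al. (2016) enroll patients near the decision boundary, and Azriel et al. (2021) optimize the allocation, both for the quality of the final rule. Owen and Varian (2020) balance gain against information in a single experiment with a given cutoff.

We obtain the exact first-order minimax regret when the treatment effect is linear and the prognosis may drift. To our knowledge, no sharp constant was previously known for this problem. The main step is a lower bound that covers every adaptive design, including those that use the outcomes of non-randomized patients. It requires only a vanishing drift, fixed before the first patient arrives.

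Section 2 gives the model, and Section 3 computes the regret of designs that randomize in a band. Section 4 shows that suitable bands cannot be beaten. Section 5 compares the region of no superiority with the optimum. The longer proofs are in Appendix A.

## 2 Long-term evaluation of a design

Patients $t=1,\dots,N$ are independent. Their covariates $X_t=(V_t,W_t)$ have a common known distribution $\mathbb P_X$ with bounded support. The marker $V$ is real. The vector $W\in\mathbb R^d$ has first coordinate $1$, and $\mathbb E[WW^\top]$ is invertible. There are thus $d$ covariates, counting the marker.

The potential outcomes under treatments $a=0,1$ are
$$Y_t^a=m_t(X_t)+(a-\tfrac12)\Delta(X_t)+\varepsilon_t^a,\qquad \Delta(x)=b\,(v-\theta^\top w),\tag{1}$$
where $b>0$, $\theta\in\mathbb R^d$ and, for a known $\sigma$,
$$\mathbb E[\varepsilon_t^a\mid X_t]=0,\qquad m_t(X_t)^2+\mathbb E[(\varepsilon_t^a)^2\mid X_t]\le\sigma^2.\tag{2}$$
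Outcomes are understood net of a prespecified prognostic score. The unknown deterministic function $m_t$ is the part of the prognosis that this score misses at time $t$. For $d=1$, $\Delta$ is the treatment effect $\beta_2+\beta_3v$ of Balazard et al. (2019), with $b=\beta_3$ and $\theta=-\beta_2/\beta_3$.

A *design* chooses a function $p_t(\cdot)$ with values in $[0,1]$, using $N$ and the data $\mathcal F_{t-1}$ of all earlier patients. Patient $t$ receives $T_t=1$ with probability $p_t(X_t)$, and $Y_t=Y_t^{T_t}$ is observed.

The optimal strategy is $\texttt{opt}(x)=\mathbb 1_{\Delta(x)\ge0}$. The gain of $p$ over giving treatment 1 to everyone is $\Theta(p)=\mathbb E_X[-\Delta(X)(1-p(X))]$. The regret is $\sum_{t\le N}\mathbb E r_t$, where
$$r_t=\Theta(\texttt{opt})-\Theta(p_t)=\mathbb E_X\big[\Delta(X)(\texttt{opt}(X)-p_t(X))\big].$$
We assume that $V$ has a conditional density $f(v\mid w)$ given $W=w$.

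**Definition 1** (Regular boundary). *A vector $\theta_0$ is regular if $f_0(w)=f(\theta_0^\top w\mid w)$ is bounded away from $0$ and $\infty$, and $\sup_w|f(\theta_0^\top w+u\mid w)-f_0(w)|\to0$ as $u\to0$.*

Fix $b_0>0$ and a regular $\theta_0$, which may be thought of as the estimates from an initial trial. The patients on the boundary are described by
$$\mu(dw)=f_0(w)\,\mathbb P_W(dw),\qquad \bar f=\mu(\mathbb R^d),\qquad H=\int ww^\top d\mu.$$

Unless stated otherwise, we choose the units of $Y$ and $V$ so that $\sigma=b_0=1$. This change divides the regret by $\sigma$ and multiplies $\mu$ by $\sigma/b_0$. The constants $\mathcal V$ and $\mathcal C_z$ below are homogeneous of degree $1/3$ in $\mu$. In the original units, they are therefore multiplied by $(\sigma^4/b_0)^{1/3}$.

Write $|e|_H^2=e^\top He$ and $\mathcal B_\delta=\{\theta:|\theta-\theta_0|_H\le\delta\}$. The *local worst-case regret* $R_N(\delta)$ of a design is the supremum of its regret over $|b-1|\le\delta$, $\theta\in\mathcal B_\delta$, and all prognoses and errors satisfying (2).

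## 3 Band designs

### 3.1 Definition

A band design is specified by a profile and a schedule. The *profile* $\rho$ equals $0$ on $(-\infty,-1)$ and $1$ on $(1,\infty)$. On $[-1,1]$ we consider two choices:

- the *step* $\rho(u)=1/2$, which is 1:1 randomization;
- the *ramp* $\rho(u)=(1+u)/2$.

We set $\rho(u/0)=\mathbb 1_{u\ge0}$. The information and the cost of a profile are measured by
$$\kappa=\int\rho(1-\rho)\,du,\qquad \chi=\int u\,(\mathbb 1_{u\ge0}-\rho(u))\,du.$$
The pair $(\kappa,\chi)$ is $(1/2,1/2)$ for the step and $(1/3,1/6)$ for the ramp.

A *schedule* is a measurable function $h(s,w)\ge0$, which gives the rescaled half-width of the band at time $s\in(0,1]$. Its accumulated information is
$$J_h(s)=\kappa\int_0^s\!\!\int h(s',w)\,ww^\top d\mu\,ds'.$$
We require $h(s,w)\le Cs^{-1/3}$ and $J_h(s)\succeq s^{2/3}H/C$ for some constant $C$. For patient $t$, put
$$h_t(w)=N^{2/3}\int_{(t-1)/N}^{t/N}h(s,w)\,ds,\qquad G_t=\kappa\int h_t\,ww^\top d\mu,\qquad J_t=\sum_{i\le t}G_i=N^{2/3}J_h(t/N).$$

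Starting from $\hat\theta_1=\theta_0$, the band design of radius $\delta$ uses
$$p_t(x)=\rho\Big(\frac{v-\hat\theta_t^\top w}{h_t(w)}\Big),\qquad S_t=(T_t-p_t(X_t))\,Y_tW_t,$$
$$\hat\theta_{t+1}=\mathrm{Proj}\Big(J_t^{-1}\sum_{i\le t}(G_i\hat\theta_i-S_i)\Big),\tag{3}$$
where Proj is the projection onto $\mathcal B_\delta$ in the norm $|\cdot|_H$.

The recursion is a stochastic approximation in the tradition of Lai and Robbins (1979). Centering $T_t$ removes the prognosis from the mean of $S_t$, as in Greenewald et al. (2017). Outside the band, $S_t=0$, so only randomized patients need to be followed up.

### 3.2 Regret

Define
$$\mathcal C_\rho(h)=\int_0^1\Big[\tfrac12\operatorname{tr}\big(HJ_h(s)^{-1}\big)+\chi\int h(s,w)^2d\mu\Big]ds.\tag{4}$$
The first term is the cost of misplacing the boundary. The second is the cost of randomizing around it.

**Theorem 1.** *Assume (1), (2) and that $\theta_0$ is regular. For either profile and any schedule, the band design of radius $\delta$ satisfies*
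$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \big|N^{-1/3}R_N(\delta)-\mathcal C_\rho(h)\big|=0.$$

The proof is in Appendix A1. The two terms in (4) are homogeneous in $h$, of degrees $-1$ and $2$. Hence $\inf_h\mathcal C_\rho(h)$ is proportional to $(\chi/\kappa^2)^{1/3}$, and the step costs $(4/3)^{1/3}$ times as much as the ramp. We let
$$\mathcal V=\mathcal V(\mu)=\inf_h\mathcal C_{\rm ramp}(h).$$

## 4 The best possible design

### 4.1 Lower bound

A general design has options that a band design lacks. It can alternate treatments deterministically, compare patients across periods, or exploit the discontinuity in allocation at its current boundary. Our main theorem shows that these options do not improve the constant.

**Theorem 2.** *Assume (1), (2) and that $\theta_0$ is regular. For every sequence of designs and every $\delta\in(0,1)$,*
$$\liminf_{N\to\infty}N^{-1/3}R_N(\delta)\ge\mathcal V.$$
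*This remains true if the supremum defining $R_N(\delta)$ is restricted to:*

- *$b=1$ and $|\theta-\theta_0|_H\le N^{-1/3}\log N$;*
- *Gaussian errors;*
- *prognoses with $\sup_{t,x}|m_t(x)|\le N^{-1/4}$ that change at most $(\log N)^6$ times.*

Theorems 1 and 2 show that $\mathcal V$ is the local minimax constant.

The proof, in Appendix A2, uses the van Trees inequality, as did Goldenshluger and Zeevi (2013). The difficulty is that the least favorable prognosis depends on where the design will place its boundary, which is random. We handle this by drawing the drift as a small Gaussian combination of ramps, one for each possible location. The information collected by any design is then bounded by its squared distance to the ramp centered near the posterior mean. A pointwise inequality charges the same distance to the regret.

### 4.2 A single covariate

**Proposition 1.** *If $d=1$, then $\mathcal V=v_1\bar f^{1/3}$, where $v_1=(81\pi^2/32)^{1/3}\approx2.92$.*

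*Proof.* Replacing $h$ by $\bar f^{-1/3}h$ reduces the problem to $\bar f=1$. Then $h=3J'$, where $J=J_h$. With $j=J(1)$, the integrand in (4) satisfies
$$\frac1{2J}+\frac32J'^2\ \ge\ \frac1{2j}+\sqrt3\,J'\sqrt{\frac1J-\frac1j}.$$
The right side integrates to $1/(2j)+\frac{\sqrt3\pi}{2}\sqrt j$. This is minimal at $j=(4/(3\pi^2))^{1/3}$, where it equals $3/(2j)=v_1$. For this $j$, equality holds along the cycloid
$$J=j\sin^2\varphi,\qquad s=(2\varphi-\sin2\varphi)/\pi,\qquad 0\le\varphi\le\pi/2.$$
Since $s$ is of order $\varphi^3$, this curve defines a schedule. □

In the original units, the local minimax regret is therefore asymptotic to
$$\Big(\frac{81\pi^2}{32}\cdot\frac{\sigma^4f(\theta_0)\,N}{b_0}\Big)^{1/3}.$$
The optimal ramp has a half-width of $h\sqrt J=\sqrt3\cos\varphi$ standard errors. It starts at $\sqrt3$ standard errors and closes at the horizon.

### 4.3 Properties

The optimal constant can be reached without an initial approximation of the parameters. The next statement is in the original units, and $\mu_\theta$ denotes the measure $\mu$ at $\theta_0=\theta$.

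**Corollary 1.** *Let $\mathcal K$ be a compact set of pairs $(b,\theta)$ with $b>0$ and $\theta$ regular. There are designs, depending only on $\mathcal K$, $\mathbb P_X$, $\sigma$ and $N$, whose regret under (1) and (2) is at most*
$$(1+o(1))\,(\sigma^4N/b)^{1/3}\,\mathcal V(\mu_\theta),$$
*uniformly over $\mathcal K$, the prognoses and the errors.*

Drift is used to obtain the sharp constant, but the exponent does not depend on it. The following bound is in the spirit of Rigollet and Zeevi (2010), with the treatment effect kept linear.

**Proposition 2.** *Let $\theta_0$ be regular. There are $c,C>0$ such that, for large $N$, every design has regret at least $cN^{1/3}$ in some instance of (1) and (2) with $b=1$, $|\theta-\theta_0|_H\le N^{-1/3}$, and a $C$-Lipschitz prognosis that does not depend on $t$.*

Both results are proved in Appendix A3.

## 5 Price of the region of no superiority

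### 5.1 Comparison with the optimum

We first express the region of no superiority as a band. The function
$$Q\mapsto\tfrac23\int(w^\top Qw)^{3/2}d\mu-\log\det Q$$
is strictly convex on the positive definite matrices. It tends to infinity at the boundary of this cone and at infinity. Its minimizer is therefore the unique solution of
$$Q^{-1}=\int q(w)\,ww^\top d\mu,\qquad q(w)=(w^\top Qw)^{1/2}.\tag{5}$$
This is the normalization of Lewis (1978) for the exponent 3.

Put $L=\int q^2d\mu=\operatorname{tr}(HQ)$. A schedule of the form $h(s,w)=y(s)q(w)$ has $J_h(s)=\kappa\big(\int_0^sy\big)Q^{-1}$. Thus
$$\mathcal C_\rho(h)=L\int_0^1\Big[\frac1{2\kappa\int_0^sy}+\chi\,y(s)^2\Big]ds.\tag{6}$$

For $z>0$, the *$z$-design* is the band design with the step profile and $y(s)=(4z^2/(3s))^{1/3}$. Its schedule satisfies
$$h(s,w)=z\,\big(w^\top J_h(s)^{-1}w\big)^{1/2}.$$
Up to a factor $1+O(1/t)$ in the width, it randomizes patient $t$ when the estimated effect $V_t-\hat\theta_t^\top W_t$ is within $z$ standard errors $(W_t^\top J_{t-1}^{-1}W_t)^{1/2}$ of zero. Other patients receive the treatment estimated to be superior. This is a sequential implementation of the proposal of Balazard et al. (2019). By (6), its constant in Theorem 1 is
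$$\mathcal C_z=6^{1/3}\,(1+z^2)\,z^{-2/3}\,L.\tag{7}$$

Define
$$\psi(z)=\frac43\cdot\frac{1+z^2}{(\pi z)^{2/3}},\qquad k_\mu=\frac{\bar f}{d^2}\int(w^\top H^{-1}w)^2d\mu.$$
The number $k_\mu\ge1$ is a normalized multivariate kurtosis of the covariates on the boundary.

**Theorem 3.** *For every $d$ and every regular $\theta_0$, the constant $\mathcal C_z$ is minimal at $z=1/\sqrt2$, and*
$$\psi(z)\ \le\ \frac{\mathcal C_z}{\mathcal V}\ \le\ \psi(z)\,\min\{d^{2/3},k_\mu^{1/3}\}.$$
*For each $d$, the lower bound is attained by some covariate distribution, and the supremum of the ratio over covariate distributions is $\psi(z)d^{2/3}$.*

The proof is in Appendix A4. The value $1/\sqrt2$ has a simple explanation. In the $z$-design, the cost of randomization is $z^2$ times the cost of estimation. When the overall width is optimal, the homogeneity in (4) forces this ratio to be $1/2$.

The factor $d^{2/3}$ comes from the shape of the band. A standard error is the square root of a quadratic form in $w$. The proof of Lemma A2 shows that near-optimal widths can be taken to be quadratic forms, plus a small term that does not depend on $w$. The $z$-design can therefore randomize far too few of the rare patients with extreme covariates, who are the most informative.

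### 5.2 Illustration

Table 1 evaluates the formulas for a single covariate. Relative to the region of no superiority at the one-sided 5% level, the best design removes about 40% of the regret. Most of this saving is available by changing the level alone.

**Table 1.** Local worst-case regret for $d=1$, in units of $(\sigma^4f(\theta_0)N/b_0)^{1/3}$.

| Design | Constant | Ratio to optimum |
|---|---|---|
| $z=1.96$ (one-sided level 0.025) | 5.62 | 1.92 |
| $z=1.645$ (one-sided level 0.05) | 4.83 | 1.65 |
| $z=1/\sqrt2$ (one-sided level 0.24) | 3.43 | 1.17 |
| 1:1 band with the best schedule | 3.22 | 1.10 |
| Ramp with the best schedule | 2.92 | 1 |

## 6 Discussion

Randomizing in the region of no superiority has the best possible order of long-term regret in our model. Its constant is suboptimal for four reasons: conventional levels make the band too wide, the level does not change as the horizon approaches, allocation is 1:1, and the width is proportional to the standard error. Only the last has a cost that can grow with the dimension.

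The criterion used here is the outcome of the patients. A threshold of $1/\sqrt2$ is a rule for deciding whom to randomize, and it does not certify that a treatment is superior.

The results are first-order asymptotics, and they assume a linear treatment effect and immediate outcomes. Formula (7) concerns the estimator (3). We have not determined the sharp constant when the prognosis is unknown but stable over time. In that case, movements of the estimated boundary allow comparisons across periods, and the constant may be smaller.

## References

Altman, D. and Royston, J. (1988). The hidden effect of time. *Statistics in Medicine*, 7:629–637.

Azriel, D., Rinott, Y., and Posch, M. (2021). Optimal designs for the development of personalized treatment rules. *arXiv:2102.07093*.

Balazard, F., Biau, G., Ravaud, P., and Porcher, R. (2019). Strategy-aware evaluation of treatment personalization. Preprint.

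Dekel, O., Gentile, C., and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13:2655–2697.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems*, 3:230–261.

Greenewald, K., Tewari, A., Klasnja, P., and Murphy, S. (2017). Action centered contextual bandits. *Advances in Neural Information Processing Systems*, 30.

Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Krishnamurthy, A., Wu, Z., and Syrgkanis, V. (2018). Semiparametric contextual bandits. *International Conference on Machine Learning*.

Lai, T. and Robbins, H. (1979). Adaptive design and stochastic approximation. *The Annals of Statistics*, 7:1196–1221.

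Lewis, D. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212.

Minsker, S., Zhao, Y., and Cheng, G. (2016). Active clinical trials for personalized medicine. *Journal of the American Statistical Association*, 111:875–887.

Owen, A. and Varian, H. (2020). Optimizing the tie-breaker regression discontinuity design. *Electronic Journal of Statistics*, 14:4004–4027.

Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *The Annals of Statistics*, 41:693–721.

Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. *Conference on Learning Theory*.

Van Trees, H. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.

# Supplementary Material

## Appendix A: Proofs

Constants $c,C>0$ may depend on $\mathbb P_X$, $\theta_0$, the schedule, and the function $A$ introduced below. They do not depend on $N$, $t$, $\delta$ or the unknown parameters. Constants $C_\delta$ may also depend on $\delta$, which is always taken small. A factor $1\pm\eta$ denotes two-sided bounds, in the positive semidefinite order for matrices.

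### A1 Proof of Theorem 1

We begin with the contribution of one patient.

**Lemma A1.** *There is $\eta=\eta(\delta)\ge\delta$, tending to $0$ with $\delta$, with the following property. Let $\theta,g\in\mathcal B_\delta$, let $0\le\lambda(w)\le\bar\lambda\le\delta$, and put $p(x)=\rho((v-g^\top w)/\lambda(w))$. Then:*

*(i)* $\ \mathbb E_X[(V-\theta^\top W)(\texttt{opt}-p)]=(1\pm\eta)\big(\frac12|g-\theta|_H^2+\chi\int\lambda^2d\mu\big)$;

*(ii)* $\ \mathbb E_X[p(1-p)WW^\top]=(1\pm\eta)\,\kappa\int\lambda\,ww^\top d\mu$;

*(iii)* $\ |\mathbb E_X[p(1-p)(V-g^\top W)W]|\le C\eta\bar\lambda^2$.

*Proof.* All integrands vanish unless $|v-\theta_0^\top w|\le C\delta$. On this set, $f(v\mid w)=(1\pm\eta)f_0(w)$ by regularity.

The integrands in (i) and (ii) are nonnegative, so it suffices to compute with $f_0(w)$ in place of $f(v\mid w)$. This gives (ii) directly. For (i), put $u=v-g^\top w$ and $e=(g-\theta)^\top w$. The function $\mathbb 1_{u\ge0}-\rho(u/\lambda)$ is odd almost everywhere, so
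$$\int(u+e)\big(\mathbb 1_{u\ge-e}-\rho(u/\lambda)\big)du=\int(u+e)(\mathbb 1_{u\ge-e}-\mathbb 1_{u\ge0})\,du+\chi\lambda^2=\tfrac12e^2+\chi\lambda^2.$$
In (iii), the integral against $f_0(w)$ is zero because $\rho(1-\rho)$ is even. The remainder is at most $C\eta\bar\lambda^2$. □

*Upper bound.* Write $\|\cdot\|=(\mathbb E|\cdot|_H^2)^{1/2}$, $e_t=\hat\theta_t-\theta$ and $u_t^2=\operatorname{tr}(HJ_t^{-1})$. The conditions on the schedule give
$$h_t\le Ct^{-1/3},\qquad J_t\succeq ct^{2/3}H,\qquad u_t\le Ct^{-1/3}.$$
Lemma A1 therefore applies to all patients after the first $C_\delta$.

Let $\xi_t=S_t-\mathbb E[S_t\mid\mathcal F_{t-1}]$. By randomization,
$$\mathbb E[S_t\mid\mathcal F_{t-1}]=b\,\mathbb E_X\big[p_t(1-p_t)(V-\hat\theta_t^\top W+e_t^\top W)W\big].$$
Inside the band, $|\Delta|\le C\delta$, so (2) gives $\mathbb E[(Y_t^a)^2\mid X_t]\le1+C\delta$. Parts (ii) and (iii) of the lemma then yield
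$$\big|G_te_t-\mathbb E[S_t\mid\mathcal F_{t-1}]\big|\le C\eta\big(t^{-1/3}|e_t|_H+t^{-2/3}\big),\qquad \mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]\preceq(1+C\eta)G_t.$$
For the first $C_\delta$ patients, both left sides are bounded by constants.

Before projection, the error of the estimate (3) is $\zeta_t+\omega_t$, where
$$\zeta_t=-J_t^{-1}\sum_{i\le t}\xi_i,\qquad \omega_t=J_t^{-1}\sum_{i\le t}\big(G_ie_i-\mathbb E[S_i\mid\mathcal F_{i-1}]\big).$$
Orthogonality of the $\xi_i$ and the triangle inequality give
$$\|\zeta_t\|\le(1+C\eta)u_t+C_\delta t^{-2/3},$$
$$\|\omega_t\|\le C\eta\,t^{-2/3}\sum_{i\le t}i^{-1/3}\|e_i\|+C\eta t^{-1/3}+C_\delta t^{-2/3}.$$
Since $\theta\in\mathcal B_\delta$, projection does not increase the error, so $\|e_{t+1}\|\le\|\zeta_t\|+\|\omega_t\|$.

Now $\sum_{i\le t}i^{-2/3}\le3t^{1/3}$ and $\sum_{i\le t}i^{-5/6}\le6t^{1/6}$. For small $\eta$, induction on $t$ therefore gives $\|e_t\|\le Ct^{-1/3}+C_\delta t^{-1/2}$. Substituting this bound back,
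$$\|\omega_t\|\le C\eta t^{-1/3}+C_\delta t^{-1/2},\qquad \|e_{t+1}\|^2\le u_t^2+C\eta t^{-2/3}+C_\delta t^{-5/6}.\tag{8}$$

By Lemma A1(i), the regret is
$$(1+O(\eta))\sum_{t\le N}\Big(\tfrac12\|e_t\|^2+\chi\int h_t^2d\mu\Big)+O(C_\delta).\tag{9}$$
The function $s\mapsto\operatorname{tr}(HJ_h(s)^{-1})$ is decreasing and integrable, so $N^{-1/3}\sum_t u_t^2$ tends to its integral. Averages of $h$ over time intervals of length $1/N$ converge to $h$ in $L^2$, so $N^{-1/3}\sum_t\int h_t^2d\mu\to\iint h^2\,d\mu\,ds$. Thus (8) and (9) give
$$\limsup_NN^{-1/3}R_N(\delta)\le\mathcal C_\rho(h)+C\eta.$$

*Lower bound.* Take $b=1$, $\theta=\theta_0$, $m_t=0$ and standard Gaussian errors. Conditioning on $(X_t,T_t)$ shows that $\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]\succeq(1-\eta)G_t$ after the first $C_\delta$ patients. Hence
$$\|\zeta_t\|^2\ge(1-\eta)u_t^2-C_\delta t^{-4/3}.$$

The conditional second and fourth moments of $\xi_t$ are at most $C_\delta t^{-1/3}$. Rosenthal's inequality for martingales (Hall and Heyde, 1980) states that
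$$\mathbb E\Big|\sum\xi_i\Big|^4\le C\,\mathbb E\Big(\sum\mathbb E[|\xi_i|^2\mid\mathcal F_{i-1}]\Big)^2+C\sum\mathbb E|\xi_i|^4.$$
It follows that $\mathbb E|\zeta_t|_H^4\le C_\delta t^{-4/3}$.

The projection is 1-Lipschitz and the ball is centered at $\theta$, so
$$|e_{t+1}-\zeta_t|_H\le|\omega_t|_H+|\zeta_t|_H^2/\delta.$$
Consequently $\|e_{t+1}\|^2\ge u_t^2-C\eta t^{-2/3}-C_\delta t^{-5/6}$. Equation (9) now gives $\liminf_NN^{-1/3}R_N(\delta)\ge\mathcal C_\rho(h)-C\eta$. □

### A2 Proof of Theorem 2

In this section, $\rho$ is the ramp. We first bound $\mathcal V$ by a dual expression. For a continuous function $A$ from $[0,1]$ to the symmetric matrices, put
$$\Lambda(s)=\frac12\int_s^1A(s')HA(s')\,ds',\qquad \mathcal D(A)=\int_0^1\Big[\operatorname{tr}(HA(s))-\frac16\int(w^\top\Lambda(s)w)^2d\mu\Big]ds.$$

**Lemma A2.** $\sup_A\mathcal D(A)\ge\mathcal V$.

*Proof.* For $\epsilon>0$, consider
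$$F_\epsilon(h)=\frac12\int_0^1\operatorname{tr}\big(H(J_h+\epsilon H)^{-1}\big)ds+\frac16\|h\|_2^2$$
on the nonnegative functions in $L^2(ds\otimes\mu)$. It is convex, continuous and coercive, so it has a minimizer $h$. Its minimum $\mathcal V_\epsilon$ is at most $\mathcal V$.

Take $A=(J_h+\epsilon H)^{-1}$. By Fubini's theorem, for every $k\in L^2$,
$$\frac12\int_0^1\operatorname{tr}(AHAJ_k)\,ds=\frac13\iint k\;w^\top\Lambda w\,d\mu\,ds.\tag{10}$$
The gradient of $F_\epsilon$ at $h$ is therefore $(h-w^\top\Lambda w)/3$. The direction from $h$ toward $w^\top\Lambda w\ge0$ is feasible, so optimality forces $h=w^\top\Lambda w$.

Using (10) with $k=h$,
$$\frac12\int_0^1\operatorname{tr}(HA)\,ds=\frac12\int_0^1\operatorname{tr}\big(AHA(J_h+\epsilon H)\big)ds\ge\frac13\|h\|_2^2.$$
Hence $\mathcal D(A)\ge\frac12\int_0^1\operatorname{tr}(HA)\,ds+\frac16\|h\|_2^2=\mathcal V_\epsilon$.

It remains to show that $\mathcal V_\epsilon\to\mathcal V$. For $0<\alpha\le1$, the function $h+\alpha s^{-1/3}$ is a schedule, with information $J_h+\frac\alpha2s^{2/3}H$. This dominates $J_h+\epsilon H$ for $s\ge(2\epsilon/\alpha)^{3/2}$. For smaller $s$, the first term in (4) is at most $d/(\alpha s^{2/3})$. Since $\|h\|_2^2\le6\mathcal V$,
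$$\mathcal V\le\mathcal C_{\rm ramp}(h+\alpha s^{-1/3})\le\mathcal V_\epsilon+C\alpha+3d\sqrt{2\epsilon}\,\alpha^{-3/2},$$
where $C$ depends only on $\mu$. Let $\epsilon\to0$ and then $\alpha\to0$. □

We use two further facts. The first is the van Trees inequality (Van Trees, 1968; see also Gill and Levit, 1995). Suppose that $\theta$ has a smooth, compactly supported prior density with finite Fisher information matrix $I_0$. Suppose also that the likelihood is smooth in $\theta$, with centered score and bounded Fisher information $I(\theta)$. Then every bounded estimator $g$ satisfies
$$\mathbb E[(g-\theta)(g-\theta)^\top]\succeq(\mathbb E I(\theta)+I_0)^{-1}.\tag{11}$$

Second, for $b=1$ and $\theta$ near $\theta_0$, regularity gives $\mathbb P_X(|\Delta|\le y)\le Cy$ for all $y>0$. Thus $\mathbb E_X|p_t-\texttt{opt}|\le Cy+r_t/y$. Optimizing over $y$,
$$\mathbb E_X|p_t-\texttt{opt}|\le C\sqrt{r_t}.\tag{12}$$

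By Lemma A2, it is enough to fix $A$ and prove the theorem with $\mathcal D(A)$ in place of $\mathcal V$.

**Step 1: the prior.** Put $a=N^{-1/3}$, $\ell=\log N$ and, for the rest of this proof, $\delta=a\ell$. Divide the patients into $K=\lceil\ell^6\rceil$ periods
$$P_k=\{t:(k-1)N/K<t\le kN/K\},$$
of sizes $n_k$. Define
$$A_k=a^2A(k/K),\qquad \Lambda_k=\frac12\sum_{j>k}n_jA_jHA_j,\qquad \lambda_k(w)=w^\top\Lambda_kw.$$
Since $Na^4=a$, we have $\Lambda_k=a(\Lambda(k/K)+o(1))$ uniformly in $k$. In particular, $0\le\lambda_k\le\delta$ for large $N$.

Let $\mathcal G\subset\mathcal B_\delta$ be a net of mesh $a/\ell^2$, with at most $C\ell^{3d}$ points. For $g\in\mathcal G$, put
$$\rho_{k,g}(x)=\rho\big((v-g^\top w)/\lambda_k(w)\big).$$

Take $b=1$. Draw $\theta$ from a fixed smooth density with finite Fisher information, rescaled to have its support in $\mathcal B_\delta$. Then $I_0\preceq C\delta^{-2}I_d$. Independently, draw independent vectors $\gamma_{k,g}\sim\mathcal N(0,\tau^2I_d)$ with $\tau=N^{-0.3}$, and set
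$$m_t(x)=\sum_{g\in\mathcal G}\big(\rho_{k,g}(x)-\tfrac12\big)\gamma_{k,g}^\top w,\qquad t\in P_k.$$
The errors are Gaussian with variance $\varsigma^2=1-N^{-1/2}$.

With probability $1-o(1/N)$, all $|\gamma_{k,g}|$ are at most $\tau\ell$. For large $N$, this implies $\sup|m_t|\le N^{-1/4}$, and then (2) holds. The regret is always at most $CN$. The supremum in the theorem is therefore at least $R-o(1)$, where $R$ is the regret averaged over this prior. From now on, expectations include the prior.

Let $\bar\theta_t=\mathbb E[\theta\mid\mathcal F_{t-1}]$. Let $g_k$ be the point of $\mathcal G$ nearest to $\bar\theta_t$ at the first $t$ of $P_k$. Write $\rho_k=\rho_{k,g_k}$ and
$$M_k=\sum_{t\in P_k}\mathbb E\big[(T_t-\rho_k(X_t))^2W_tW_t^\top\big].$$

**Step 2: information.** Consider the data collected before period $k$. The allocation probabilities contribute a factor to the likelihood that is free of $(\theta,\gamma)$.

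Let $Z$ have rows $(T_t-\frac12)W_t^\top$. Define the matrix $D$, which depends only on the covariates, by $(D\gamma)_t=m_t(X_t)$. After integrating out $\gamma$, the log-likelihood is quadratic in $\theta$, with Hessian $-Z^\top\Sigma^{-1}Z$, where $\Sigma=\varsigma^2I+\tau^2DD^\top$. For fixed $N$, the matrices $Z$, $\Sigma$ and $\Sigma^{-1}$ are bounded. We may thus differentiate twice under the integral, and obtain $I(\theta)=\mathbb E[Z^\top\Sigma^{-1}Z\mid\theta]$.

For every vector $y$,
$$y^\top\Sigma^{-1}y=\min_{\gamma'}\big\{\varsigma^{-2}|y-D\gamma'|^2+\tau^{-2}|\gamma'|^2\big\}.$$
This identity holds for each realization, so we may bound the minimum using a $\gamma'$ that depends on the data. For $y=Zu$, choose $\gamma'_{j,g_j}=u$ for $j<k$, with all other components zero. Then $(y-D\gamma')_t=(T_t-\rho_j(X_t))W_t^\top u$ for $t\in P_j$. It follows that
$$\mathcal I_k:=\mathbb E I(\theta)+I_0\preceq\varsigma^{-2}\sum_{j<k}M_j+(K\tau^{-2}+C\delta^{-2})I_d\preceq\sum_{j<k}M_j+o(N^{2/3})I_d.$$
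The last bound uses $\sum_j M_j\preceq CNI_d$ and $\varsigma^{-2}-1=O(N^{-1/2})$.

Expanding $(A_k-\mathcal I_k^{-1})\mathcal I_k(A_k-\mathcal I_k^{-1})\succeq0$ gives $\mathcal I_k^{-1}\succeq2A_k-A_k\mathcal I_kA_k$. Apply (11) to $g_k$, take the trace against $H$, and sum with weights $n_k/2$. By the definition of $\Lambda_k$,
$$\sum_k\frac{n_k}2\,\mathbb E|g_k-\theta|_H^2\ \ge\ \sum_kn_k\operatorname{tr}(HA_k)-\sum_k\operatorname{tr}(\Lambda_kM_k)-o(N^{1/3}).\tag{13}$$

**Step 3: the cost of information.** For $T\in\{0,1\}$, $\lambda\ge0$ and $p=\rho(u/\lambda)$,
$$-u(T-p)\ \ge\ \lambda(1-2p)(T-p)=\lambda\big[(T-p)^2-p(1-p)\big].\tag{14}$$
Indeed, the difference between the first two expressions is $0$ if $|u|\le\lambda$. It is $(1-T)(u-\lambda)$ if $u>\lambda$, and $T(-u-\lambda)$ if $u<-\lambda$.

For $t\in P_k$, put $u=V_t-g_k^\top W_t$. With functions evaluated at $X_t$, the loss of this patient is
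$$\Delta\,(\texttt{opt}-T_t)=\Delta\,(\texttt{opt}-\rho_k)-u(T_t-\rho_k)-(g_k-\theta)^\top W_t\,(T_t-\rho_k).$$
Apply (14) to the middle term, with $\lambda=\lambda_k(W_t)$. Since $X_t$ is independent of $(\theta,\mathcal F_{t-1})$, parts (i) and (ii) of Lemma A1 give
$$R\ge(1-\eta)\sum_k\frac{n_k}2\,\mathbb E|g_k-\theta|_H^2+\sum_k\operatorname{tr}(\Lambda_kM_k)-\Big(\frac16+\frac\eta2\Big)\sum_kn_k\int\lambda_k^2d\mu-\Xi,$$
where $\eta\to0$ and
$$\Xi=\sum_k\sum_{t\in P_k}\mathbb E\big[(g_k-\theta)^\top W_t\,(T_t-\rho_k(X_t))\big].$$
Insert (13). The terms containing $M_k$ add up to $\eta\sum_k\operatorname{tr}(\Lambda_kM_k)\ge0$ and can be dropped. The remaining sums are Riemann sums, so
$$R\ge N^{1/3}\big(\mathcal D(A)-o(1)\big)-\Xi.\tag{15}$$

**Step 4: learning within a period.** For $t\in P_k$, let $B_t=\mathbb E_X[(p_t-\rho_k)W]$. This vector is $\mathcal F_{t-1}$-measurable. Conditioning first on $(\theta,\mathcal F_{t-1})$ and then on $\mathcal F_{t-1}$ gives
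$$\Xi=\sum_k\sum_{t\in P_k}\mathbb E\big[(g_k-\bar\theta_t)^\top B_t\big].$$

The martingale $\bar\theta_t$ stays in $\mathcal B_\delta$, so its mean squared increments over the $K$ periods sum to at most $\delta^2$. Therefore
$$\sum_k\sum_{t\in P_k}\mathbb E|g_k-\bar\theta_t|_H^2\le2Na^2\ell^{-4}+2\delta^2\max_kn_k\le CN^{1/3}\ell^{-4}.$$
Also $\mathbb E_X|\rho_k-\texttt{opt}|\le C\delta$, so (12) gives
$$\sum_t\mathbb E|B_t|^2\le C(R+N^{1/3}\ell^2).$$
By the Cauchy–Schwarz inequality, $|\Xi|\le C(R+N^{1/3})/\ell$. Together with (15), this proves $\liminf N^{-1/3}R\ge\mathcal D(A)$. □

### A3 Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* Near a regular $\theta_0$, the density of $\mu_\theta$ with respect to $\mu_{\theta_0}$ tends uniformly to $1$. By (4), the function $\Gamma(b,\theta)=(\sigma^4/b)^{1/3}\mathcal V(\mu_\theta)$ is continuous on $\mathcal K$. It is positive by (16) below.

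Fix $\epsilon>0$. By Theorem 1, each point of $\mathcal K$ has a neighborhood on which some ramp design has regret at most $(1+\epsilon)\Gamma(b,\theta)N^{1/3}$ for large $N$. Choose a finite cover by such neighborhoods. There is $\nu>0$ such that every ball of radius $\nu$ in $\mathcal K$ lies in one of them.

Randomize the first $\lceil N^{1/4}\rceil$ patients 1:1, at a cost $o(N^{1/3})$. For these patients, the vector $\beta=(b,-b\theta)$ satisfies
$$\mathbb E[XX^\top]\beta=\mathbb E[2(2T_t-1)Y_tX_t].$$
The matrix on the left is known. It is invertible because $V$ has a conditional density and $\mathbb E[WW^\top]$ is invertible.

Estimate the right side by an average, with the outcomes clipped at $\pm\log N$. By (2), the bias is $O(1/\log N)$. Take the point of $\mathcal K$ whose $\beta$ is nearest to the resulting estimate. By Hoeffding's inequality, it is within $\nu$ of the truth with probability $1-o(1/N)$, uniformly.

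On the remaining patients, who are independent of the first ones, run the design of a neighborhood containing the $\nu$-ball around this point. The total regret is at most $(1+\epsilon+o(1))\Gamma(b,\theta)N^{1/3}$. Letting $\epsilon$ tend to zero slowly with $N$ proves the result. □

*Proof of Proposition 2.* Let $a=N^{-1/3}$ and $\rho_0(x)=\rho((v-\theta_0^\top w)/a)$, with $\rho$ the ramp. Draw $\theta$ from a smooth prior on $\mathcal B_a$ with $I_0\preceq Ca^{-2}I_d$. Take Gaussian errors of variance $1/2$ and
$$m(x)=(\rho_0(x)-\tfrac12)(\theta-\theta_0)^\top w.$$
This function is $C$-Lipschitz, and (2) holds for large $N$. Let $R$ be the regret averaged over the prior.

The gradient in $\theta$ of the conditional mean of $Y_t$ is $-(T_t-\rho_0(X_t))W_t$. By (12), the average Fisher information of the whole sample has norm at most
$$C\sum_t(a+\mathbb E\sqrt{r_t})\le C(N^{2/3}+\sqrt{NR}).$$

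Let $\theta'$ be an independent draw from the posterior given $\mathcal F_{t-1}$. Regularity gives $|\theta-\theta'|_H\le C\,\mathbb E_X|\texttt{opt}_\theta-\texttt{opt}_{\theta'}|$. Applying the triangle inequality through $p_t$, and then (12) under both parameters, shows that the posterior mean satisfies
$$\mathbb E|\bar\theta_t-\theta|_H^2\le\mathbb E|\theta'-\theta|_H^2\le C\,\mathbb Er_t.$$
Inequality (11) now yields $R\ge cN/(N^{2/3}+\sqrt{NR})$. Hence $R\ge cN^{1/3}$, with a smaller $c$. □

### A4 Proof of Theorem 3

The function $(1+z^2)z^{-2/3}$ is minimal at $z^2=1/2$, and (7) can be written $\mathcal C_z=\psi(z)v_1L$. Equation (6) and Proposition 1 give $\mathcal V\le v_1L$. This proves the lower bound on the ratio.

Taking the trace of (5) against $Q$ gives $\int q^3d\mu=d$. By Hölder's inequality, $L\le(d^2\bar f)^{1/3}$. The upper bound therefore follows from the two inequalities
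$$\mathcal V\ge v_1\bar f^{1/3},\qquad \mathcal V\ge v_1(d^2\bar f/k_\mu)^{1/3}.\tag{16}$$

To prove them, note that the proof of Proposition 1 gives, for every $F>0$ and every square-integrable $y\ge0$,
$$\int_0^1\Big[\frac3{2\int_0^sy}+\frac F6\,y(s)^2\Big]ds\ge v_1F^{1/3}.$$
Fix a schedule $h$, with the ramp profile.

- For the first inequality, take $y=\int h\,d\mu/\bar f$. Since $w_1=1$, we have $\operatorname{tr}(HJ_h^{-1})\ge H_{11}/(J_h)_{11}=3/\int_0^sy$. Moreover, $\int h^2d\mu\ge\bar fy^2$.
- For the second, take $y=d^{-2}\int h\,w^\top H^{-1}w\,d\mu$. The Cauchy–Schwarz inequality gives both $\operatorname{tr}(HJ_h^{-1})\ge d^2/\operatorname{tr}(H^{-1}J_h)=3/\int_0^sy$ and $\int h^2d\mu\ge(d^2\bar f/k_\mu)y^2$.

It remains to prove sharpness. Let $V$ be uniform on $[-1/2,1/2]$ and independent of $W$, and let $\theta_0=0$. Then $\mu=\mathbb P_W$ and $\bar f=1$. Let $U$ be uniform on $\{-1,1\}^{d-1}$. If $W=(1,U)$, then $k_\mu=1$ and the ratio equals $\psi(z)$.

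For the supremum, take $W=(1,\xi U)$, where $\xi$ is independent of $U$. It equals a large number $M$ with probability $M^{-7/2}$, and $1$ otherwise. By uniqueness in (5) and symmetry under sign changes, $Q$ is diagonal. Thus $q$ takes a value $q_1$ when $\xi=1$, and a value at most $Mq_1$ when $\xi=M$. The identity $\int q^3d\mu=d$ gives $q_1^3\to d$ as $M\to\infty$. Hence $L\to d^{2/3}$.

Let $h^*$ be the optimal schedule of Proposition 1, and consider
$$h(s,w)=h^*(s)+M^{13/8}s^{-1/3}\,\mathbb 1_{\xi=M}.$$
The added term has squared $L^2$ norm $3M^{-1/4}$, which tends to zero. The matrices $H$ and $J_h$ are diagonal, and $(J_h)_{11}\ge\frac13\int_0^sh^*$. For $i\ge2$,
$$H_{ii}\le2,\qquad (J_h)_{ii}\ge\tfrac12M^{1/8}s^{2/3}.$$
These coordinates contribute $O(M^{-1/8})$ to (4), so $\mathcal V\le v_1+o(1)$. Together with (16), this shows that $\mathcal C_z/\mathcal V\to\psi(z)d^{2/3}$ as $M\to\infty$. □
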